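\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newdefinition{ass}{Assumption}
\newdefinition{rem}{Remark}
\newdefinition{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\mathrm{col}}

\begin{document}
\begin{frontmatter}
\title{A Projection Proof of the Regret Bound for Online Parameter
Identification of Generalized Non-cooperative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns the online identification of cost parameters in a
generalized non-cooperative game from noisy observations of its equilibria.
Chen, Lei, Qi and Hong proposed an algorithm that takes proximal steps on the
squared Karush--Kuhn--Tucker residual, and obtained an $O(\sqrt K)$ regret
bound for costs that are linear in the parameters. Most of their proof is spent
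on the Lipschitz continuity and the convexity of the loss function. We give a
short proof that needs neither property. When the residual is appended to the
parameter as a block of extra coordinates, the proximal step becomes a
Euclidean projection onto a convex set. The Pythagorean inequality bounds the
distance to this set from above, the Cauchy--Schwarz inequality bounds it from
below, and the regret bound follows by summation. The algorithm, the loss and
the learning rates are unchanged. The constant is explicit, and the assumption
of linearly independent constraint gradients is removed.
\end{abstract}

\begin{keyword}
Parameter identification \sep inverse game \sep implicit online learning \sep
projection \sep regret bound.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Generalized non-cooperative games describe competing agents whose choices
restrict one another, such as producers who must jointly meet a demand
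\cite{fk}. To predict an equilibrium of such a game one needs the players' cost
functions. An outside observer usually faces the reverse problem: outcomes are
visible, up to noise, and the costs have to be inferred from them.

Chen, Lei, Qi and Hong \cite{chen} studied this problem for observations that
arrive one at a time. They score a parameter by the squared residual of the
Karush--Kuhn--Tucker (KKT) system at the observed point, minimized over the
multipliers. Their main result \cite[Theorem~1]{chen} is that a proximal
algorithm for this loss has regret $O(\sqrt K)$ after $K$ rounds. The purpose
of this note is to give a simpler proof of that result.

\subsection{Literature Review}

KKT residuals were used to fit objective functions to a batch of data by
Keshavarz, Wang and Boyd \cite{kwb}. In the online setting, Dong, Chen and Zeng
\cite{dong} applied proximal updates to inverse optimization with one decision
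maker. Recent work treats other losses, including a projected residual handled
by mirror descent \cite{cha} and a suboptimality loss for games \cite{feik}.
The regret of proximal, or implicit, updates for general convex losses was
analyzed by Kulis and Bartlett \cite{kb}; Campolongo and Orabona \cite{co} give
a concise and sharper treatment.

The proof in \cite{chen}, which is the only proof of that theorem known to us,
follows this general theory and has three stages. First, the loss is shown to
be Lipschitz through a sensitivity analysis of the optimal multipliers
\cite[Appendix~A]{chen}. Second, it is shown to be convex by means of singular
value decompositions and the Woodbury formula \cite[Appendix~B]{chen}. Both
stages use linear independence of the constraint gradients. Third, the proximal
step is analyzed through a subgradient of the loss. Standard convex analysis
can shorten this route; for instance, partial minimization preserves convexity
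\cite[Section~3.2.5]{bv}. One must then still bound the slope of the loss and
carry out the subgradient analysis.

Our argument rests on a different and older idea, which is to treat errors as
additional coordinates. It appears in projection methods for inconsistent
linear systems \cite{hlh} and in the analysis of the perceptron on inseparable
data \cite{fs}. The closest precedent in online learning is the
passive-aggressive algorithm PA-II of Crammer et al.\ \cite{pa}, whose update
is a projection with one squared slack variable; see also \cite{gower}. That
update has a closed form, which is used in its analysis. Here the residual is a
vector and contains sign-constrained multipliers, and we work with the
projection directly.

\subsection{Contributions}

\begin{itemize}
\item We prove \cite[Theorem~1]{chen} by replacing the three stages above with
an upper and a lower estimate of one distance. The proof uses no regularity of
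the loss, no subgradients, no bound on the multipliers and no matrix
factorization.
\item The bound holds without any rank condition or bound on the constraints,
and its constant does not depend on them.
\end{itemize}

The model, the algorithm and the $O(\sqrt K)$ statement are due to \cite{chen}.
The summation that ends our proof is the standard one of Zinkevich \cite{zink},
which is also used in \cite{chen}.

\subsection{Paper Organization and Notation}

\emph{Paper Organization}: Sections~\ref{s2} and~\ref{s3} recall the problem
and the algorithm. The whole proof is in Section~\ref{s4}. Section~\ref{s5}
gives an example outside the original assumptions, and Section~\ref{s6}
concludes.

\emph{Notation}: We write $\|\cdot\|$ for the Euclidean norm of a vector and
for the induced norm of a matrix. The symbol $\col(\cdot)$ stacks its arguments
into a column. Inequalities between vectors are componentwise.

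\section{Problem Statement}\label{s2}

This section recalls the setting of \cite{chen}.

\subsection{Generalized Non-cooperative Game}

There are $N$ players. Player $v$ chooses $x_v\in\R^{n_v}$, and
$x=\col(x_1,\dots,x_N)\in\R^n$ is the joint strategy. Given the other players'
strategies $x_{-v}$, player $v$ minimizes a cost
$f_v(x_v;x_{-v},u_v,\theta_v)$ subject to $(x_v,x_{-v})\in X(u)$. The signal
$u=\col(u_1,\dots,u_N)$ is observable. The parameter
$\theta=\col(\theta_1,\dots,\theta_N)\in\Theta\subseteq\R^{n'}$ is unknown.

\begin{ass}\label{a1}
Each $f_v$ is convex and continuously differentiable in $x_v$. The set $\Theta$
is nonempty, closed and convex.
\end{ass}

\begin{ass}\label{a2}
The shared feasible set is closed and convex, and has the form
\[
X(u)=\{x:\ h(x,u)\le 0,\ g(x,u)=0\},
\]
where $h=\col(h_1,\dots,h_m)$ and $g=\col(g_1,\dots,g_p)$ are continuously
differentiable in $x$.
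\end{ass}

\subsection{Online Identification from Noisy Equilibria}

At the start of round $k$ the observer holds an estimate $\theta^k\in\Theta$.
It receives a signal $u^k$ and a noisy equilibrium $y^k$, incurs the loss
$l(\theta^k;y^k,u^k)$ defined in the next section, and computes $\theta^{k+1}$.
No probabilistic property of the noise will be used.

\begin{defn}
(Regret.) The regret after $K$ rounds is
\[
R_K:=\sum_{k=1}^K l(\theta^k;y^k,u^k)
-\inf_{\theta\in\Theta}\sum_{k=1}^K l(\theta;y^k,u^k).
\]
\end{defn}

\section{Online Parameter Identification Algorithm}\label{s3}

We state the loss and the algorithm with the squared Euclidean penalty and
distance. This is the choice made for the regret theorem in
\cite[Assumption~5]{chen}.

\subsection{Loss Function based on the KKT Residual}

Let $F(x,u,\theta):=\col(\nabla_{x_1}f_1,\dots,\nabla_{x_N}f_N)$. Let
$\nabla h^k\in\R^{n\times m}$ and $\nabla g^k\in\R^{n\times p}$ have as columns
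the gradients of the constraint functions at $(y^k,u^k)$, and put
$H^k:=\mathrm{diag}(h(y^k,u^k))$. The multipliers $z=(\lambda,\nu)$ range over
$Z:=\R^m_{\ge0}\times\R^p$. The vector
\begin{equation}\label{res}
r_k(\theta,z):=
\begin{bmatrix}
F(y^k,u^k,\theta)+\nabla h^k\lambda+\nabla g^k\nu\\
H^k\lambda
\end{bmatrix}
\end{equation}
measures how far $y^k$ is from satisfying the stationarity and complementarity
conditions of a variational equilibrium.

\begin{defn}
(Loss function.) The loss in round $k$ is
\begin{equation}\label{loss}
l(\theta;y^k,u^k):=e_k(\theta)+\|g(y^k,u^k)\|^2,
\qquad
e_k(\theta):=\min_{z\in Z}\|r_k(\theta,z)\|^2 .
\end{equation}
\end{defn}

The term $\|g(y^k,u^k)\|^2$ depends on neither $\theta$ nor $z$. It cancels in
the regret and has no effect on the update, so we omit it from now on.

\subsection{Parameter Update}

Each round consists of a proximal step over all of $\R^{n'}$ and a projection
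back onto $\Theta$.

\begin{algorithm}[h]
\caption{Online parameter identification \cite[Algorithm~1]{chen}}\label{alg}
\textbf{Input:} $\theta^1\in\Theta$ and learning rates $\mu_k>0$.\\
\textbf{For} $k=1,\dots,K$, observe $(y^k,u^k)$ and compute
\begin{align}
(\tilde\theta^{k+1},z^k)&\in
\operatorname*{arg\,min}_{\theta\in\R^{n'},\ z\in Z}\
\tfrac12\|\theta-\theta^k\|^2+\mu_k\|r_k(\theta,z)\|^2,\label{prox}\\
\theta^{k+1}&=\operatorname*{arg\,min}_{\theta\in\Theta}\
\|\theta-\tilde\theta^{k+1}\|.\label{proj}
\end{align}
\end{algorithm}

\section{Theoretical Analysis}\label{s4}

We first record what the assumptions say about the residual, and then prove the
regret bound.

\subsection{Assumptions and Preliminary Results}

\begin{ass}\label{a3}
Each cost has the form $f_v=\theta_v^T\tilde f_v+\breve f_v$, where the vector
function $\tilde f_v$ and the scalar function $\breve f_v$ do not depend on
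$\theta$.
\end{ass}

This formula also defines the costs for $\theta\notin\Theta$, as step
\eqref{prox} requires.

\begin{ass}\label{a4}
There are constants $B_1,B_2>0$ such that $\|\theta\|\le B_1$ on $\Theta$, and
$\|\nabla_{x_v}\tilde f_v\|\le B_2$ and $\|\nabla_{x_v}\breve f_v\|\le B_2$ for
every player $v$ at every observation $(y^k,u^k)$.
\end{ass}

Assumptions~\ref{a1}--\ref{a4} are contained in Assumptions~1--4 of
\cite{chen}. That paper also bounds $y^k$, $u^k$, $H^k$, $\nabla h^k$ and
$\nabla g^k$, and its Assumption~6 requires $[\nabla h^k,\nabla g^k]$ to have
full column rank. We do not need these further conditions.

\begin{pro}\label{p1}
Let Assumptions~\ref{a1}--\ref{a4} hold, and put $M:=B_2(B_1+\sqrt N)$. Then
$r_k$ is affine in $(\theta,z)$, and
\begin{align}
\|r_k(\theta,z)-r_k(\theta',z)\|&\le B_2\|\theta-\theta'\|
&&(\theta,\theta'\in\R^{n'},\ z\in Z),\label{shift}\\
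e_k(\theta)&\le M^2 &&(\theta\in\Theta).\label{size}
\end{align}
\end{pro}

\begin{proof}
We have $F(y^k,u^k,\theta)=A_k\theta+c_k$, where $A_k$ is block diagonal with
the $x_v$-gradients of $\tilde f_v$ as blocks, and $c_k$ stacks the $N$ vectors
$\nabla_{x_v}\breve f_v$. Hence $r_k$ is affine, $\|A_k\|\le B_2$ and
$\|c_k\|\le\sqrt N B_2$. The left side of \eqref{shift} equals
$\|A_k(\theta-\theta')\|$. Taking $z=0$ in \eqref{loss} gives
$e_k(\theta)\le\|A_k\theta+c_k\|^2\le M^2$ on $\Theta$.
\end{proof}

In particular, the minima in \eqref{loss} and \eqref{prox} are attained. Each
is a nearest-point problem in an affine image of a polyhedron, and such an
image is a polyhedron, hence closed \cite[Theorem~19.3]{rock}.

The other ingredient is the classical Pythagorean inequality.

\begin{lemma}\label{pyth}
Let $S$ be a convex subset of a Euclidean space, and let $\bar w$ be a point of
$S$ nearest to $w$. Then
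\[
\|\bar w-w\|^2+\|s-\bar w\|^2\le\|s-w\|^2\qquad\text{for all }s\in S.
\]
\end{lemma}

\begin{proof}
On $[0,1]$, the function $t\mapsto\|\bar w+t(s-\bar w)-w\|^2$ is smallest at
$t=0$. So its derivative there, $2\langle\bar w-w,s-\bar w\rangle$, is
nonnegative. This number is the right side minus the left side.
\end{proof}

\subsection{Regret Bound}

The following statement contains \cite[Theorem~1]{chen}.

\begin{theorem}\label{main}
Let Assumptions~\ref{a1}--\ref{a4} hold, and run Algorithm~\ref{alg} with
$\mu_k=\mu_1/\sqrt k$ for any $\mu_1>0$. Then, for every $K\ge1$,
\[
R_K\le\Bigl(\frac{2B_1^2}{\mu_1}+4\mu_1B_2^2M^2\Bigr)\sqrt K .
\]
\end{theorem}

\begin{proof}
Fix $\theta_*\in\Theta$ and put $\Delta_k:=\|\theta^k-\theta_*\|^2\le4B_1^2$.
Since $r_k$ is affine, the set
\[
S_k:=\bigl\{\bigl(\theta,\ \sqrt{2\mu_k}\,r_k(\theta,z)\bigr):\
\theta\in\R^{n'},\ z\in Z\bigr\}
\]
is convex. The objective in \eqref{prox} is half the squared distance from
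$(\theta^k,0)$ to the point of $S_k$ given by $(\theta,z)$. Thus
$(\tilde\theta^{k+1},z^k)$ gives the point of $S_k$ nearest to $(\theta^k,0)$,
and the distance $d_k$ between these two points satisfies
\[
d_k^2=\|\tilde\theta^{k+1}-\theta^k\|^2
+2\mu_k\|r_k(\tilde\theta^{k+1},z^k)\|^2 .
\]

\emph{Upper bound on $d_k$.} Let $z_*$ attain $e_k(\theta_*)$. Apply
Lemma~\ref{pyth} to $S_k$ with $w=(\theta^k,0)$ and
$s=(\theta_*,\sqrt{2\mu_k}\,r_k(\theta_*,z_*))$, and keep only the first block
of $s-\bar w$. This gives
\[
d_k^2+\|\theta_*-\tilde\theta^{k+1}\|^2\le\Delta_k+2\mu_ke_k(\theta_*).
\]
The same lemma applied to \eqref{proj} gives
$\Delta_{k+1}\le\|\theta_*-\tilde\theta^{k+1}\|^2$. Therefore
\begin{equation}\label{upper}
\frac{d_k^2}{2\mu_k}\le e_k(\theta_*)+\frac{\Delta_k-\Delta_{k+1}}{2\mu_k}.
\end{equation}

\emph{Lower bound on $d_k$.} The multiplier $z^k$ is admissible in the minimum
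that defines $e_k(\theta^k)$. By \eqref{shift} and the Cauchy--Schwarz
inequality in $\R^2$,
\[
e_k(\theta^k)
\le\Bigl(B_2\|\tilde\theta^{k+1}-\theta^k\|
+\|r_k(\tilde\theta^{k+1},z^k)\|\Bigr)^2
\le\Bigl(B_2^2+\frac1{2\mu_k}\Bigr)d_k^2 .
\]
Using $1/(1+t)\ge1-t$ for $t\ge0$, and then \eqref{size}, we obtain
\begin{equation}\label{lower}
\frac{d_k^2}{2\mu_k}\ge\frac{e_k(\theta^k)}{1+2\mu_kB_2^2}
\ge e_k(\theta^k)-2\mu_kB_2^2M^2 .
\end{equation}

\emph{Summation.} By \eqref{upper} and \eqref{lower},
\[
\sum_{k=1}^K\bigl(e_k(\theta^k)-e_k(\theta_*)\bigr)
\le\frac1{2\mu_1}\sum_{k=1}^K\sqrt k\,(\Delta_k-\Delta_{k+1})
+2\mu_1B_2^2M^2\sum_{k=1}^K\frac1{\sqrt k}.
\]
The first sum on the right is at most
$\sum_{k=1}^K(\sqrt k-\sqrt{k-1})\Delta_k\le4B_1^2\sqrt K$, and the second is
at most $2\sqrt K$. The supremum of the left side over $\theta_*\in\Theta$ is
$R_K$, which proves the theorem.
\end{proof}

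\begin{rem}
The bound in \cite{chen} is $(2B_1^2/\mu_1+\mu_1C^2)\sqrt K$, where $C$ is a
Lipschitz constant of the loss on $\Theta$. Theorem~\ref{main} has the same
form with $2B_2M$ in place of $C$. It also avoids two points at which the
original argument needs further justification. First, the Lipschitz estimate is
proved there on $\Theta$ but applied at $\tilde\theta^{k+1}$, which may lie
outside $\Theta$. Second, the value of $C$ in \cite[Appendix~A]{chen} involves
the reciprocal of the least eigenvalue of a Gram matrix that depends on the
observation. The rank assumption makes this eigenvalue positive, but not
uniformly so. For the single scalar constraint $h(x,u)=ux$ with $0<u\le1$, it
equals $u^2(1+y^2)$.
\end{rem}

\begin{rem}
Inequality \eqref{upper} and the first inequality in \eqref{lower} hold for
arbitrary positive learning rates. For a constant rate $\mu$ they give
\[
\sum_{k=1}^Ke_k(\theta^k)\le(1+2\mu B_2^2)
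\Bigl(\sum_{k=1}^Ke_k(\theta_*)+\frac{\|\theta^1-\theta_*\|^2}{2\mu}\Bigr),
\]
a relative loss bound of the kind known for the Widrow--Hoff rule \cite{clw}
and for PA-II \cite{pa}. In particular, if one parameter $\theta_*\in\Theta$
satisfies the KKT system at every observation, then a constant rate keeps the
regret bounded as $K\to\infty$.
\end{rem}

\section{A Nash--Cournot Example}\label{s5}

In the gas market of \cite[Section~5]{chen}, company $v$ supplies a quantity
$x_v$ at an unknown unit cost $\theta_v$. The signal is $u=(a,b,q)$ with $b<0$,
the shared constraint is $\sum_sx_s\ge q$, and company $v$ minimizes
\[
f_v=\theta_vx_v-\Bigl(a+b\sum_{s=1}^Nx_s\Bigr)x_v .
\]
Suppose that we add the capacity limits $0\le x_v\le\bar x_v$, with
$\sum_v\bar x_v\ge q$. There are now $2N+1$ constraint gradients in $\R^N$, so
the rank assumption of \cite{chen} fails at every observation.

Theorem~\ref{main} still applies when $\Theta$ is compact and convex and the
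data are bounded. Indeed, $\nabla_{x_v}\tilde f_v=1$ and
$\nabla_{x_v}\breve f_v=-a-b(x_v+\sum_sx_s)$, so Assumption~\ref{a4} holds with
\[
B_2=\max\Bigl\{1,\ \sup_{k,v}\Bigl|a_k+b_k\Bigl(y^k_v+\sum_{s=1}^Ny^k_s\Bigr)
\Bigr|\Bigr\}.
\]

\section{Conclusion}\label{s6}

Each round of the algorithm of Chen, Lei, Qi and Hong consists of two Euclidean
projections, the first of which takes place in the joint space of parameters
and residuals. Estimating the distance moved in that projection from above and
from below gives the $O(\sqrt K)$ regret bound, with an explicit constant and
without a rank condition on the constraints.

\end{document}
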